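# Hierarchical Identifiability from One Observed Coordinate in Generic Quasi-Periodic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory for stochastic hierarchies relies on expansion: each layer must be much wider than the one that generates it. We show that expansion, additivity and invertibility can all be removed in a class of hierarchies with full-rank Gaussian innovations. The transitions are quasi-periodic, meaning arbitrary real-analytic functions of finitely many Fourier features. This infinite-dimensional class approximates every continuous transition on compact sets. For a generic model of any depth and any widths, the observed distribution determines the depth, the widths, the transitions and the innovation covariances, up to one affine map per latent layer. The observation may be a single scalar. Uniqueness holds against all hierarchies in the class, of any size, that satisfy a nondegenerate-maximum condition. When the transitions of both models are additive, the ambiguity reduces to permutation and component-wise affine maps at every layer, including the root. The proof reconstructs each hidden layer from the singularities of a one-dimensional distribution near the top of its support. The result concerns population distributions and gives no sample-complexity bound.

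## 1 Introduction

A hierarchical generative model explains data through a sequence of latent layers, each of which transforms the previous one and adds new randomness (Rezende et al., 2014). The layers can be given a scientific meaning only if the data distribution determines them. With unrestricted transitions this already fails for one layer (Hyvärinen & Pajunen, 1999).

The HIRL framework (Anonymous, 2026) shows that restrictions on the transitions can identify every intermediate layer. Its transitions are additive and locally invertible in the state and innovation, and its assumptions force the widths to satisfy $d_{\ell+1}>2d_\ell$. The depth is therefore at most logarithmic in the data dimension, and every latent layer is narrower than the data. The conclusion is local. Two of the hypotheses, conditional centering and null-space nondegeneracy, also relate the learned model to the unknown true one. That work asks how far additivity, expansion and nondegeneracy can be relaxed.

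Expansion looks like the hardest of these to remove. If a hidden layer is wider than its output, its state cannot be computed from the output, and many hidden distributions give the same output distribution. A recursive argument must nevertheless recover this hidden distribution before it can move down a layer.

We prove that this is possible for generic quasi-periodic transitions with full-rank Gaussian innovations. A scalar quasi-periodic function comes close to its supremum at infinitely many peaks, scattered throughout the latent space. Each peak leaves a separate singularity in the output distribution. At a distant peak the Gaussian innovation makes the latent density very steep, so the singularity measures the peak from one direction. Together, these measurements determine the function and then the latent density.

We make three contributions. First, we identify generic hierarchies of this type globally, with no condition on depth or widths and no hypothesis linking the two models other than equality of their observed laws (Theorem 1). Second, we show that one generic transition determines the entire law of its input, when that input is a nondegenerate Gaussian plus an arbitrary independent bounded vector (Theorem 2). Third, we prove that the required regularity holds for almost all parameters of any analytic Fourier-feature network that has more frequencies than inputs and a linear skip connection from its features (Proposition 1).

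## 2 Background

**Flat generative models.** Latent variables can be identified through auxiliary information (Khemakhem et al., 2020), through Gaussian-mixture structure (Kivva et al., 2022; Wu, 2026), or through nonsmooth source densities under analytic mixing (Manring & Huang, 2026). Kivva et al. assume a weak form of injectivity, and regard identifiability with more latent than observed dimensions as unlikely without stronger assumptions. Chen et al. (2022) recover smoothed polynomial maps of a Gaussian up to rotation, with many more outputs than inputs.

**Generator-side constraints.** Additive decoders (Lachapelle et al., 2023) and decoders with restricted interactions (Brady et al., 2025) are identifiable under rank conditions on their derivatives. The additive condition requires at least twice as many outputs as latents. Fefferman (1994) reconstructs a deep tanh network from the complex singularities of its input–output map. We also reconstruct from singularities, but the inputs are unobserved and their law is unknown.

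**Hierarchical models.** The closest work is HIRL, from which we take the innovation model and the backward induction over layers. Kong et al. (2023) treat hierarchies whose latent variables are functions of the observations. Li et al. (2026) recover latent structure from cross-Hessian ranks of the observed log-density, and Feldman & Gu (2026) identify binary layers using pure children. These methods use dependence among several observed coordinates, which is absent when the observation is a scalar.

**Notation.** We write $\mathbb T^K=\mathbb R^K/2\pi\mathbb Z^K$ and use $\overset d=$ for equality in law. A subset of $\mathbb R^d$ is *relatively dense* if it meets every ball of some fixed radius. A map is *additive* if it is a sum of functions of single coordinates. Hats mark the learned model.

## 3 Model definition

### 3.1 Stochastic hierarchy with innovations

Let $L\ge1$ and let $d_0,\dots,d_L\ge1$ be arbitrary. The states $z^\ell\in\mathbb R^{d_\ell}$ follow

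$$z^0=m+\epsilon^0,\qquad z^{\ell+1}=\mu^\ell(z^\ell)+\epsilon^{\ell+1},\qquad x=z^L,$$

with independent innovations $\epsilon^\ell\sim\mathcal N(0,\Sigma^\ell)$.

**Assumption 1 (Quasi-periodic transitions and full-rank innovations).** *For each $\ell<L$ we have $\Sigma^\ell\succ0$ and*

$$\mu^\ell(z)=G^\ell(\Omega^\ell z+\varphi^\ell).$$

*Here $G^\ell:\mathbb T^{K_\ell}\to\mathbb R^{d_{\ell+1}}$ is real-analytic, and $\Omega^\ell\in\mathbb R^{K_\ell\times d_\ell}$ has full column rank and rows that are linearly independent over $\mathbb Q$. The covariance $\Sigma^L$ may be singular or zero.*

By Kronecker's theorem, the condition on the rows says that the orbit $\{\Omega^\ell z+\varphi^\ell\}$ is dense in the torus. It can always be arranged by restricting $G^\ell$ to the closure of the orbit.

The class includes random Fourier feature layers (Rahimi & Recht, 2007; Cutajar et al., 2017), sinusoidal networks (Sitzmann et al., 2020), and Fourier-feature networks with analytic activations (Tancik et al., 2020). By the Stone–Weierstrass theorem, it approximates every continuous map on compact sets.

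### 3.2 Learned stochastic hierarchy

A real function on a torus has a *simple summit* if it attains its maximum at exactly one point and its Hessian there is nonsingular.

**Assumption 2 (Learned hierarchy).** *The learned model satisfies Assumption 1, with its own depth, widths, frequencies and covariances. For each transition there is a vector $\theta$ such that $\theta^\top\hat G^\ell$ has a simple summit.*

The last condition is open and dense in $\hat G^\ell$ for the $C^2$ topology. It does not refer to the true model.

### 3.3 Regularity of the true hierarchy

Fix a transition and drop the layer index. Suppose that $g=\theta^\top G$ has a simple summit of height $M$, and put $U(z)=g(\Omega z+\varphi)$. After translating $g$ and $\varphi$, the summit is at $0$.

Let $N=(\operatorname{Im}\Omega)^\perp$. The analytic Morse lemma with parameters gives analytic maps $Y,f$ near the origin such that

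$$g\big(a+\Omega Y(a,w)\big)=M-f(a)-|w|^2,\qquad a\in N,\ w\in\mathbb R^d. \tag{1}$$

Here $Y(0,0)=0$, each $Y(a,\cdot)$ is a local diffeomorphism, and $f$ has a nondegenerate minimum $f(0)=0$. For small $a$, define the *shape*

$$u_a(y)=M-f(a)-g\big(a+\Omega Y(a,0)+\Omega y\big),\qquad y\in\mathbb R^d.$$

It has a nondegenerate local minimum $u_a(0)=0$.

For $n\in\mathbb Z^K$, write $\varphi+2\pi n=a_n-\Omega z_n$ with $a_n\in N$. The set $\Lambda=\{a_n\}$ is a coset of $\Gamma$, the projection of $2\pi\mathbb Z^K$ to $N$. Density of the orbit makes $\Gamma$ dense in $N$. When $a_n$ is small, $U$ has a *peak* at $c_n=z_n+Y(a_n,0)$, and

$$U(c_n+y)=M-f(a_n)-u_{a_n}(y). \tag{2}$$

We call $a_n$ the *offset* of the peak and $f(a_n)$ its *deficit*. This indexing is the cut-and-project construction of Meyer (1972).

**Definition 1 (Rigid shape).** Expand the local Legendre transform of a shape $u$ into homogeneous polynomials:

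$$\max_{y\text{ near }0}\{\xi\cdot y-u(y)\}=\sum_{k\ge2}\Phi_k(\xi).$$

The shape is *rigid for $\Sigma$* if:

- (R1) the $\Phi_k$ have no common zero in $\mathbb C^d\setminus\{0\}$;
- (R2) every quadratic form in $\xi$ is a rational function of $\xi^\top\Sigma\xi$ and the $\Phi_k$.

**Definition 2 (Typical phase).** The phase $\varphi$ is *typical* if the following holds for every coset $\hat\Lambda$ of $\Gamma$ on which $f$ takes all the sufficiently small values that it takes on $\Lambda$:

- $f$ is injective on $\hat\Lambda$ near $0$;
- $S\Lambda\subseteq\hat\Lambda$ for some linear map $S$ with $f\circ S=f$ near $0$.

**Assumption 3 (Regularity).** *Each true pair $(\mu^\ell,\Sigma^\ell)$, $\ell<L$, is regular. This means that $\operatorname{Im}\Omega^\ell$ contains no nonzero integer vector and that, for a dense set of $\theta$:*

1. *$\theta^\top G^\ell$ has a simple summit;*
2. *the phase is typical;*
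3. *$u_a$ is rigid for $\Sigma^\ell$ when $a=0$ and when $a\in\Lambda$ is sufficiently small.*

We call such $\theta$ *regular*. For them, $n\mapsto a_n$ is injective, and taking $\hat\Lambda=\Lambda$ shows that the peaks of small deficit have distinct deficits.

**Proposition 1 (Regularity is generic).** *Fix input and output dimensions $d,d'$ and any analytic $G_0:\mathbb T^K\to\mathbb R^{d'}$. Let*

$$G(\psi)=G_0(\psi)+A\,e(\psi),\qquad e(\psi)=(\cos\psi_k,\sin\psi_k)_{k\le K},\qquad A\in\mathbb R^{d'\times2K}.$$

*(a) Fix $\Omega$ as in Assumption 1, with no nonzero integer vector in its image. Then $(\mu,\Sigma)$ is regular for Lebesgue-almost every $(A,\varphi,\Sigma)$.*

*(b) Fix $\Sigma\succ0$ and let $K>d$. Then $(\mu,\Sigma)$ is regular for almost every $(A,\varphi,\Omega)$.*

Appendix A contains the proof.

## 4 Hierarchical identifiability

**Theorem 1 (Identifiability at every depth and width).** *Let the true hierarchy satisfy Assumptions 1 and 3, and let the learned hierarchy satisfy Assumption 2. If $\hat x\overset d=x$, then $\hat L=L$ and $\hat d_\ell=d_\ell$ for all $\ell$. There are invertible affine maps $h^\ell(z)=H^\ell z+b^\ell$, with $h^L=\mathrm{id}$, such that*

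$$\hat\mu^\ell\circ h^\ell=h^{\ell+1}\circ\mu^\ell\ \text{ on }\mathbb R^{d_\ell},\qquad \hat\Sigma^\ell=H^\ell\Sigma^\ell(H^\ell)^\top,\qquad \hat m=h^0(m).$$

*In particular,*

$$(\hat z^0,\dots,\hat z^{L-1},\hat x)\overset d=\big(h^0(z^0),\dots,h^{L-1}(z^{L-1}),x\big).$$

*If $\mu^\ell$ and $\hat\mu^\ell$ are both additive, then $H^\ell$ is a permutation matrix times a diagonal matrix.*

The theorem allows $d_L=1$. The states need not be functions of $x$, so the identified object is their joint law with $x$, and hence their posterior. Every affine change of a latent layer produces another model in the class, so the affine ambiguity cannot be reduced in general.

**Proof overview.** Gaussian deconvolution removes the last innovation. It remains to study the law of a scalar $U(Z)$, where both $U$ and the law of $Z$ are unknown.

The singularities of this law give $\dim Z$, the peak heights, and the probability mass around each peak at each level. At distant peaks, the logarithm of that mass gives one value of the support function of a level set. The direction of this measurement is unknown, but rigidity shows that the unlabelled measurements determine the shape up to rotation.

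Applied at the summit, this identifies $U$ up to its phase. Applied again at an actual peak, it identifies $U$. The singularities then give the density of $Z$ at the peaks, and these values determine it everywhere. The argument can now be repeated one layer down.

**Corollary 1 (Posterior consistency).** *Consider countably many architectures built from the families of Proposition 1, and a prior with a density on the parameters of each. Let $T$ be a real Borel function of the model that is invariant under affine changes of the latent layers, such as the depth. For prior-almost every true model, the posterior of $T$ given i.i.d. observations almost surely converges weakly to the point mass at its true value.*

### 4.1 Partial identifiability

The inductive step needs no model of the lower layers beyond boundedness of their contribution.

**Theorem 2 (One transition determines its input law).** *Let $Z=W+\epsilon\in\mathbb R^d$ and $\hat Z=\hat W+\hat\epsilon\in\mathbb R^{\hat d}$. Here $W,\hat W$ are arbitrary bounded random vectors, and $\epsilon,\hat\epsilon$ are centered Gaussians independent of them, with covariances $\Sigma,\hat\Sigma\succ0$. Let $\mu,\hat\mu$ be quasi-periodic as in Assumption 1. Suppose that $(\mu,\Sigma)$ is regular and that some $\theta^\top\hat G$ has a simple summit.*

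*If $\mu(Z)\overset d=\hat\mu(\hat Z)$, then $\hat d=d$ and there is an invertible affine map $h$ with*

$$\hat\mu\circ h=\mu,\qquad h(Z)\overset d=\hat Z.$$

Thus a failure of regularity deep in a hierarchy does not affect the identification of the layers above it. The proof is in Appendix C.

### 4.2 Examples of admissible and degenerate models

**Additive layers of any shape.** Take the HIRL form $\mu(z)=A\,r(z)$, where $r$ lists $\cos(\omega_{ik}z_i+\varphi_{ik})$ and $\sin(\omega_{ik}z_i+\varphi_{ik})$ for $k=1,2$, and each $\omega_{i1}/\omega_{i2}$ is irrational. Proposition 1(a) applies with $G_0=0$. For almost all parameters, every additive learned model satisfying Assumption 2 and matching the data recovers each layer up to permutation, scaling and translation. The matrix $A$ need not be overdetermined and may have a single row.

**Missing innovations.** If $\Sigma^1=0$, then $\mu^1\circ\mu^0$ is itself a quasi-periodic transition. Layer 1 can then be deleted without changing the data.

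**Analytic transitions alone.** Suppose that $z^0\sim\mathcal N(0,I_2)$. Rotating $z^0$ through the angle $|z^0|^2$ is a nonlinear analytic change that preserves its law. The class of bounded analytic transitions is closed under this change, so it is too large.

**Exact periods.** Let $\mu=\hat\mu=\cos$. Adding an independent random element of $\{0,2\pi\}$ to $Z$ leaves the output unchanged. Regularity therefore cannot simply be omitted from Theorem 2.

## 5 Discussion and conclusion

**Implications.** Width conditions are needed to invert a transition. They are not needed to identify it. In the class studied here, a generic hierarchy is determined by its output law even when it has narrow bottlenecks or hidden layers far wider than the data. The innovations mark the boundaries between layers, and their Gaussian tails fix the affine structure within each layer.

**Limitations and future directions.** Theorem 1 does not contain the HIRL theorem, which treats singular innovations and general $C^2$ additive features. In particular, we do not cover tanh features applied directly to the state. We assume equality of distributions, which reconstruction alone does not provide. The proof uses very distant peaks and gives neither a rate nor an efficient algorithm, and we expect estimation from one coordinate to be badly conditioned. How the conditioning improves with more observed coordinates is open.

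**Conclusion.** For generic quasi-periodic hierarchies with full-rank Gaussian innovations, hierarchical identifiability holds without additivity, invertibility or dimensional expansion.

## A Genericity of the assumptions

We use the following standard consequence of the Nullstellensatz. If homogeneous real polynomials $\Phi_k$ of positive degree have no common nonzero complex zero, then finitely many of them already have this property, and $\mathbb R[\xi]$ is a finite module over $\mathbb R[\Phi_2,\Phi_3,\dots]$.

**Lemma 1 (Almost every phase is typical).** *Let $f$ be analytic near $0\in N$, with $q=\dim N\ge1$ and a nondegenerate minimum $f(0)=0$. Let $\Gamma$ be a countable dense subgroup of $N$. For almost every $a\in N$, the coset $\Lambda=a+\Gamma$ satisfies Definition 2.*

*Proof.* Restrict $f$ to a ball $B$ about $0$ on which its Hessian is positive definite. For $\lambda\in\Gamma^q$, put $E_\lambda(y)=(f(y+\lambda_j))_{j\le q}$ wherever this is defined.

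Fix a countable base of balls. Let $\mathcal X$ be the countable family of maps

$$\chi=(E_{\hat\lambda}|_{\hat D})^{-1}\circ E_\lambda|_D,$$

where $D,\hat D$ are balls of the base on which the respective maps are diffeomorphisms, and $E_\lambda(D)\subseteq E_{\hat\lambda}(\hat D)$. Discard two sets of points:

1. regular points of some $E_\lambda$ that are mapped to a critical value of some $E_{\hat\lambda}$;
2. points at which one of the analytic functions
$$f(y+\gamma)-f(\chi(y)+\gamma'),\qquad f(\chi(y)+\gamma)-f(\chi(y)+\gamma'),$$
with $\chi\in\mathcal X$ and $\gamma,\gamma'\in\Gamma$, vanishes without vanishing on a neighborhood.

The first set is null by Sard's theorem. The second is null by analyticity. Let $a$ be any remaining point, and let $\hat\Lambda=\hat a+\Gamma$ be as in Definition 2.

Since $\nabla f$ is a local diffeomorphism at $0$, we can choose $\lambda$ so that the points $a+\lambda_j$ are small and their gradients are linearly independent. By hypothesis, $E_\lambda(a)=E_{\hat\lambda}(\hat a)$ for some $\hat\lambda$. Both derivatives are invertible, by the first exclusion. Hence some $\chi\in\mathcal X$ has $\chi(a)=\hat a$.

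If $f(\hat a+\gamma)=f(\hat a+\gamma')$, the second exclusion extends this equality to a neighborhood of $\hat a$. The gradients then agree, and strict convexity gives $\gamma=\gamma'$. This proves injectivity.

Choose a ball $D_0$ about $a$ with $D_0-D_0$ and $\chi(D_0)-\hat a$ contained in $\frac12B$. For $\gamma\in\Gamma$ close enough to $a$, there is $\gamma'\in\Gamma$ with $f(a-\gamma)=f(\hat a-\gamma')$. This value is small, so $\hat a-\gamma'\in\frac12B$. The second exclusion and analytic continuation give

$$f(y-\gamma)=f(\chi(y)-\gamma')\qquad(y\in D_0).$$

Setting $y=\gamma$ yields $\chi(\gamma)=\gamma'\in\Gamma$. By density,

$$f(y-y')=f(\chi(y)-\chi(y'))$$

for all $y,y'$ near $a$. The second-order terms at $y=y'$ show that $\chi$ is a local isometry of the constant metric $\nabla^2f(0)$. Thus $\chi(y)=Sy+\gamma_0$ near $a$, and $f\circ S=f$ near $0$.

Since $\chi$ maps the points of $\Gamma$ near $a$ into $\Gamma$, the map $S$ sends all small elements of $\Gamma$ into $\Gamma$. These elements generate $\Gamma$, by density. Hence $S\Gamma\subseteq\Gamma$, $\gamma_0\in\Gamma$, and $S\Lambda\subseteq\hat\Lambda$. ∎

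*Proof of Proposition 1.* For (a), it suffices to treat one $\theta\ne0$ and then intersect over rational $\theta$. Write $g=g_0+\beta\cdot e$, where $g_0=\theta^\top G_0$ and $\beta=A^\top\theta$. We choose $\beta$, $\varphi$ and $\Sigma$ in turn. Fubini's theorem applies because the failure set is measurable: the maps $S$ with $S\Gamma\subseteq\Gamma$ are countable, so the failure set is the projection, along $\hat a$, of a Borel set.

**Step 1: A simple summit.** The function $\beta\mapsto\max g$ is convex and so is differentiable almost everywhere. Each maximizer $\psi$ gives a subgradient $e(\psi)$. Since $e$ is injective, the maximizer is unique for almost every $\beta$.

The vectors $\beta$ for which a given $\psi^*$ is a critical point are parameterized by $\alpha\in\mathbb R^K$ through

$$\beta\cdot e(\psi)=\sum_k\big[\alpha_k\cos(\psi_k-\psi_k^*)-\partial_kg_0(\psi^*)\sin(\psi_k-\psi_k^*)\big].$$

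The map $(\psi^*,\alpha)\mapsto\beta$ is smooth between manifolds of dimension $2K$, so it preserves null sets. We may therefore fix $\psi^*$ and discard null sets of $\alpha$. The Hessian at $\psi^*$ is $\nabla^2g_0(\psi^*)-\operatorname{diag}\alpha$, which is nonsingular for almost every $\alpha$.

**Step 2: Condition (R1).** Let $\omega_k$ be the rows of $\Omega$. The function $g(\psi^*)-g(\psi^*+\Omega y)$ is the member $t=1$ of a family

$$t\,u^\circ(y)+\sum_k\alpha_k(1-\cos\omega_k\cdot y),$$

where $u^\circ$ does not depend on $\alpha$ and vanishes to second order at $0$.

Where the Hessian at $0$ is invertible, the coefficients of the formal Legendre transform are regular rational functions of $(t,\alpha)$. By elimination theory, (R1) defines a Zariski-open subset of this set. It is invariant under scaling of $(t,\alpha)$.

To see that it is nonempty, take $t=0$, with $\alpha_k=1$ on $d$ linearly independent rows and $\alpha_k=0$ elsewhere. In suitable linear coordinates the function is $\sum_i(1-\cos y_i)$, whose Legendre transform is $\sum_i\int_0^{\xi_i}\arcsin$. Each $\Phi_{2j}$ is a nonzero multiple of $\sum_i\xi_i^{2j}$. By Newton's identities, these vanish together only at $0$.

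By scaling, the open set meets $t=1$, and hence contains $(1,\alpha)$ for almost every $\alpha$. Thus $u_0$ satisfies (R1) for almost every $\beta$. Finitely many $\Phi_k$ suffice, so by continuity all $u_a$ with small $a$ satisfy (R1) too.

**Step 3: The phase.** The condition on $\operatorname{Im}\Omega$ implies $K>d$. By Lemma 1, almost every $\varphi$ is typical.

**Step 4: Condition (R2).** For a shape satisfying (R1), the extension $\mathbb R(\xi)/\mathbb R(\Phi_2,\Phi_3,\dots)$ is finite and separable. It therefore has finitely many intermediate fields. If (R2) fails, then $\xi^\top\Sigma\xi$ lies in an intermediate field that omits some quadratic form. This confines $\Sigma$ to finitely many proper linear subspaces. Only countably many shapes are involved, which proves (a).

For (b), almost every $\Omega$ satisfies the hypotheses of (a). For invertible $T$, a linear change of input shows that $(\Omega T,\Sigma)$ gives a regular pair exactly when $(\Omega,T\Sigma T^\top)$ does. By (a) and Fubini's theorem, there is a $T$ for which the latter is regular for almost every $(A,\varphi,\Omega)$. The map $\Omega\mapsto\Omega T$ preserves sets of full measure. ∎

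## B Proof of Theorem 1

If $W$ is bounded and $\epsilon\sim\mathcal N(0,\Sigma)$ is independent of it, then

$$\log\mathbb E\,e^{t\theta\cdot(W+\epsilon)}=\tfrac12t^2\theta^\top\Sigma\theta+O(t)\qquad(t\to\infty).$$

So the law of $W+\epsilon$ determines $\Sigma$. Division of characteristic functions then determines the law of $W$.

We work backward from $x$. Suppose that a true layer and a learned layer, at the same distance from the observation, have the same law. Their innovation covariances agree, and so do the laws of their bounded parts.

The bounded part is constant at the root. At any other layer it is nonconstant, because the transition is continuous and nonconstant and its input has a positive density. Hence either both layers are roots or neither is.

If both are roots, their means agree and the induction ends. Otherwise, Theorem 2 gives an affine map that matches the two incoming transitions and the laws of their inputs. Use it to change coordinates in the learned input layer. This preserves Assumption 2, and the induction continues. Undoing these changes gives the stated maps $h^\ell$.

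For the additive statement, expand each transition in its absolutely convergent Fourier series. A transition is additive exactly when its frequencies lie on the coordinate axes. The frequencies of $\hat\mu^\ell$ span $\mathbb R^{d_\ell}$, since some linear functional of it has a nondegenerate peak. So each axis contains a nonzero frequency. Because $\hat\mu^\ell\circ h^\ell=h^{\ell+1}\circ\mu^\ell$ is additive, $(H^\ell)^\top$ maps each axis into an axis. Being invertible, it is a permutation matrix times a diagonal matrix. ∎

*Proof of Corollary 1.* By Proposition 1, there is a Borel set of regular models with prior probability one. On this set, Theorem 1 makes $T$ a function of the law of $x$. The function can be taken Borel by Lusin's separation theorem. Empirical laws converge almost surely, so $T$ is almost surely a measurable function of the infinite sample. Martingale convergence of the posterior completes the proof, as in Doob (1949). ∎

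## C Proof of Theorem 2

Linear changes of the inputs preserve the hypotheses, so assume that $\Sigma$ and $\hat\Sigma$ are identity matrices. The density of $Z$ then has the form

$$p(z)=e^{-|z|^2/2}\int e^{z\cdot w}\,d\rho(w), \tag{3}$$

with $\rho$ positive and compactly supported. Thus $p$ is entire, and $\log p(z)+|z|^2/2$ is Lipschitz on $\mathbb R^d$. The same holds for $\hat p$.

The set of $\theta$ for which $\theta^\top\hat G$ has a simple summit is open and nonempty. Fix a regular $\theta$ in it, and put $U=\theta^\top\mu$ and $\hat U=\theta^\top\hat\mu$. Then $U(Z)\overset d=\hat U(\hat Z)$. The essential suprema agree, so $\hat M=M$.

We use the notation of Section 3.3 for both models. Fix a sufficiently small $\eta>0$, and consider only peaks of deficit below $\eta$. The following three facts hold for both models.

**Location.** The peaks are uniformly separated. Indeed, $\Omega(z_n-z_{n'})$ is close to a nonzero point of $2\pi\mathbb Z^K$ when $n\ne n'$. The peaks with offsets in any nonempty open subset of $\{f<\eta\}$ are relatively dense. This follows because finitely many translates of any nonempty open set along the dense orbit cover the torus.

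**Level sets.** For $f(a)\le\eta$ and $0<s\le\eta$, let $I_a(s)$ be the component of $\{u_a\le s\}$ containing $0$. It is a convex body on which $u_a$ has positive definite Hessian. For unit $\xi$, let

$$\sigma_a(s,\xi)=\max_{y\in I_a(s)}\xi\cdot y.$$

This function is jointly continuous and tends to $0$ as $s\to0$. By the implicit function theorem, it is analytic in $s\in(0,\eta)$.

**Mass.** Let $V_n(s)=\mathbb P(Z\in c_n+I_{a_n}(s))$ for $0<s\le\eta$, and $V_n(s)=0$ for $s\le0$. By (1), for $s>0$,

$$V_n(s)=\int_{|w|^2\le s}p\big(z_n+Y(a_n,w)\big)\,|\det\partial_wY(a_n,w)|\,dw=s^{d/2}v_n(s).$$

After rescaling to the unit ball, the integral defining $v_n$ is even and holomorphic in $\sqrt s$. Hence $v_n$ is holomorphic on $|s|<2\eta$, and (3) gives

$$|v_n(s)|\le e^{-|c_n|^2/2+C|c_n|+C}. \tag{4}$$

Also, $v_n(0)$ equals $p(c_n)$ times a positive constant determined by the shape. Uniqueness of the summit gives

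$$\mathbb P(U(Z)\ge M-s)=\sum_nV_n\big(s-f(a_n)\big)\qquad(s<\eta). \tag{5}$$

The deficits may be dense in an interval. The first lemma separates the terms of (5) nonetheless.

**Lemma 2 (Separation of peaks).** *We have $\hat d=d$. For every $b<\eta/2$,*

$$\sum_{f(a_n)=b}V_n=\sum_{\hat f(\hat a_n)=b}\hat V_n\qquad\text{on }[0,\eta].$$

*Proof.* Choose a smooth $\zeta\ge0$ with compact support in $(-1,\eta)$ that equals $1$ on $[0,\eta/2]$. Put $q_n(s)=\zeta(f(a_n)+s)v_n(s)$. The endpoint expansion for Fourier integrals (Erdélyi, 1956) gives, as $t\to\infty$,

$$\int_0^\infty e^{-its}s^{d/2}q_n(s)\,ds=\sum_{k<J}\kappa_k\,q_n^{(k)}(0)\,t^{-d/2-k-1}+O\big(\|q_n\|_{C^{J'}}\,t^{-d/2-J-1}\big).$$

The constants $\kappa_k$ are nonzero and depend only on $d$ and $k$, and $J'$ depends only on $d$ and $J$. By (4), Cauchy's estimates and separation, the norms are summable over $n$. The Fourier transform of $\zeta$ times (5) therefore has the asymptotic expansion

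$$\sum_{k\ge0}\kappa_k\,t^{-d/2-k-1}\sum_nq_n^{(k)}(0)\,e^{-itf(a_n)}.$$

It also has the corresponding learned expansion.

If an absolutely convergent sum $\sum_b\gamma_be^{-itb}$ over distinct real $b$ tends to zero, then every $\gamma_b$ is zero, as one sees by averaging against $e^{itb}$. For $k=0$, the numbers $q_n(0)$ are nonnegative and not all zero, in both models. The leading powers of $t$ must therefore agree, so $\hat d=d$.

By induction on $k$, the coefficients agree at every order and every frequency. For $b<\eta/2$, the sums of the $v_n$ and of the $\hat v_n$ over peaks of deficit $b$ thus have the same Taylor series. Both are holomorphic on $|s|<2\eta$ by (4), so they are equal. ∎

For small $\eta$, regularity makes the true deficits distinct. Several learned peaks may still share a deficit. Let $\mathcal P$ be the closure of the set of pairs $(a_n,\hat a_{n'})$ with equal deficits below $\eta/2$. Write $\Phi_{a,k}$ for the homogeneous parts of the Legendre transform of $u_a$.

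**Lemma 3 (Directional measurements).** *For every $a$ with $f(a)<\eta/2$ and every unit vector $\xi$, there are $\hat a$ and a unit vector $\hat\xi$ such that $(a,\hat a)\in\mathcal P$ and*

$$\Phi_{a,k}(\xi)=\hat\Phi_{\hat a,k}(\hat\xi)\qquad\text{for all }k.$$

*Proof.* By (3), $\log p(c+y)=\log p(c)-c\cdot y+O(1)$, uniformly in $c$ for bounded $y$. Along peaks with $|c_n|\to\infty$, $a_n\to a'$ and $-c_n/|c_n|\to\xi'$, Laplace's principle therefore gives

$$\log V_n(s)=\log p(c_n)+|c_n|\big(\sigma_{a'}(s,\xi')+o(1)\big) \tag{6}$$

for each fixed $s\in(0,\eta)$. For arbitrary peaks, $\log V_n(s)=\log p(c_n)+O(1+|c_n|)$. The learned model obeys the same estimates.

Fix a small neighborhood of $(a,\xi)$. By relative density, there is $\delta>0$ such that, for large $r$, at least $\delta r^d$ true peaks satisfy $r\le|c_n|\le2r$ and have $(a_n,-c_n/|c_n|)$ in this neighborhood. Their deficits are distinct. At most $Cr^d$ learned peaks have norm at most $3r$. So one of these true peaks, $c$, shares its deficit with at most $C/\delta$ of those learned peaks. Call them $\hat c_1,\dots,\hat c_J$.

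By (4), the learned peaks outside radius $3r$ have total mass $O(e^{-4r^2})$. The mass at $c$ satisfies $V(s)\ge e^{-2r^2-O(r)}$. Lemma 2 then shows that $J\ge1$ and

$$\log V(s)=\max_{j\le J}\log\hat V_j(s)+O(1).$$

Let $r\to\infty$ along a subsequence on which $J$ is constant and all offsets and directions converge. Arrange also that the limits

$$\lambda_j=\lim\frac{\log\hat p(\hat c_j)-\log p(c)}{|c|}\in[-\infty,\infty]$$

exist. The preceding estimates show that no $\lambda_j$ is $+\infty$, that at least one is finite, and that indices with $\lambda_j=-\infty$ do not affect the maximum. If $\lambda_j$ is finite, then (3) gives $|\hat c_j|/|c|\to1$. By (6),

$$\sigma_{a'}(s,\xi')=\max_{j:\lambda_j>-\infty}\big\{\lambda_j+\hat\sigma_{\hat a_j}(s,\hat\xi_j)\big\}\qquad(0<s<\eta),$$

where the offsets and directions now denote the limits, and $(a',\hat a_j)\in\mathcal P$.

Some $j$ attains the maximum at uncountably many $s$. By analyticity, it does so for all $s$. Letting $s\to0$ gives $\lambda_j=0$.

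Now shrink the neighborhood of $(a,\xi)$. Compactness gives $(a,\hat a)\in\mathcal P$ and a unit $\hat\xi$ with $\sigma_a(\cdot,\xi)=\hat\sigma_{\hat a}(\cdot,\hat\xi)$. For small $\tau>0$,

$$\sum_k\tau^k\Phi_{a,k}(\xi)=\sup_{0<s<\eta}\{\tau\sigma_a(s,\xi)-s\}.$$

The same formula holds for the learned shape, and comparing coefficients proves the claim. ∎

**Lemma 4 (Unlabelled directions determine a rigid shape).** *Let $u,\hat u$ be shapes on $\mathbb R^d$, with $u$ rigid for the identity matrix. Suppose that for every unit $\xi$ there is a unit $\hat\xi$ with $\Phi_k(\xi)=\hat\Phi_k(\hat\xi)$ for all $k$. Then $\hat u=u\circ O$ for an orthogonal matrix $O$.*

*Proof.* Consider the algebras

$$\mathcal R=\mathbb R[\,|\xi|^2,\Phi_2,\Phi_3,\dots],\qquad\hat{\mathcal R}=\mathbb R[\,|\hat\xi|^2,\hat\Phi_2,\hat\Phi_3,\dots].$$

By homogeneity, every $\xi\in\mathbb R^d$ has a partner $\hat\xi$ at which all the generators take the same values. Each polynomial relation among the hatted generators therefore holds among the unhatted ones. This gives a surjective homomorphism $\hat{\mathcal R}\to\mathcal R$.

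By (R1), $\mathbb R[\xi]$ is integral over $\mathcal R$, so $\mathcal R$ has transcendence degree $d$. The domain $\hat{\mathcal R}$ has transcendence degree at most $d$, and a nonzero kernel would lower it. The homomorphism is thus an isomorphism. Extend its inverse to an embedding $\iota$ of the fraction field of $\mathcal R$ into $\mathbb R(\hat\xi)$. This embedding commutes with dilations.

By (R2), $P_{ij}=\iota(\xi_i\xi_j)$ is defined. It is a rational function integral over $\mathbb R[\hat\xi]$, hence a polynomial, and it is homogeneous of degree two. Moreover,

$$P_{ij}P_{kl}=P_{ik}P_{jl},\qquad\sum_iP_{ii}=|\hat\xi|^2.$$

We claim that $P_{ij}=l_il_j$ for real linear forms $l_i$. This is immediate for $d=1$. For $d\ge2$ and $j\ne i$, we have $P_{ii}P_{jj}=P_{ij}^2$. If $P_{ii}$ were squarefree, it would divide $P_{ij}$. The two would then be proportional, contrary to the injectivity of $\iota$.

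Thus $P_{ii}=\pm l_i^2$. The signs agree because the products are squares, and they are positive by the trace identity. Choose the signs of the $l_j$ so that $P_{1j}=l_1l_j$. Then $P_{11}P_{ij}=P_{1i}P_{1j}$ proves the claim.

The map $O=(l_1,\dots,l_d)$ is orthogonal by the trace identity, and $\iota(q)=q\circ O$ for every even polynomial $q$. Hence $\hat\Phi_k=\Phi_k\circ O$ for even $k$, and $\hat\Phi_j\hat\Phi_k=(\Phi_j\Phi_k)\circ O$ for odd $j,k$. The odd parts therefore agree up to one common sign, which is removed by replacing $O$ with $-O$ if necessary. Inverting the Legendre transform gives $\hat u=u\circ O$ near $0$, and analyticity gives it everywhere. ∎

The last lemma is a multivariate Müntz-type statement of the kind proved by Korevaar & Hellerstein (1968) and Berndtsson (1978). We include a proof that adapts Beurling's sampling argument.

**Lemma 5 (Uniqueness set).** *Let $\rho$ be a compactly supported finite signed measure on $\mathbb R^d$. If $D(z)=\int e^{z\cdot w}d\rho(w)$ vanishes on a relatively dense set, then $\rho=0$.*

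*Proof.* Suppose that $\rho\ne0$. Let $R_0$ be the maximum of $|w|$ on its support, and put $\alpha=R_0^2/2$. Let every point lie within distance $R$ of a zero of $D$. For $t\ge1$, define

$$F_t(z)=e^{-|z|^2/(2t)}D(z),\qquad m_t(\kappa)=\int e^{t|w|^2/2-i\kappa\cdot w}\,d\rho(w).$$

Let $\gamma_t$ be the density of $\mathcal N(0,I/t)$. Completing the square gives

$$F_t(z)=\int e^{ik\cdot z}\,m_t(tk)\,\gamma_t(k)\,dk. \tag{7}$$

Split this integral at $|k|=\delta=1/(2R)$, writing $F_t=F^{\rm lo}+F^{\rm hi}$. Since $|m_t|\le Ce^{t\alpha}$, we have $\|F^{\rm hi}\|_\infty\le Ce^{t(\alpha-\delta^2/4)}$.

Bernstein's inequality for band-limited functions bounds each directional derivative of $F^{\rm lo}$ by $\delta\|F^{\rm lo}\|_\infty$. At a zero of $D$ we have $F^{\rm lo}=-F^{\rm hi}$. Therefore

$$\|F^{\rm lo}\|_\infty\le\|F^{\rm hi}\|_\infty+\tfrac12\|F^{\rm lo}\|_\infty,$$

and so $\|F_t\|_\infty\le Ce^{t(\alpha-\delta^2/4)}$.

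For $|z|\ge(2R_0+2)t$, the definition gives $|F_t(z)|\le Ce^{-|z|}$. Hence $\|F_t\|_1\le Ce^{t\alpha'}$ for some $\alpha'<\alpha$. For fixed $\kappa$ and large $t$ we have $\gamma_t(\kappa/t)\ge1$, so Fourier inversion in (7) yields $m_t(\kappa)=O(e^{t\alpha'})$.

We now use the classical support theorem for Laplace transforms: a compactly supported complex measure $\nu$ on $\mathbb R$ with $\int e^{ts}d\nu(s)=O(e^{t\alpha'})$ as $t\to\infty$ vanishes on $(\alpha',\infty)$. Apply it to the image of $e^{-i\kappa\cdot w}\rho$ under $w\mapsto|w|^2/2$. We obtain

$$\int_{|w|^2/2>\alpha'}e^{-i\kappa\cdot w}\,d\rho(w)=0\qquad\text{for every }\kappa.$$

So $\rho$ vanishes on $\{|w|^2/2>\alpha'\}$, which contradicts the definition of $\alpha$. ∎

*Proof of Theorem 2.* Lemma 2 gives $\hat d=d$. We may apply Euclidean isometries to the learned input, since they preserve the form (3).

**Step 1: Identification up to phase.** Apply Lemma 3 at $a=0$. Any $(0,\hat a)\in\mathcal P$ has $\hat f(\hat a)=0$, so $\hat a=0$. By Lemma 4, after an orthogonal change of the learned input, $\hat u_0=u_0$. That is,

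$$\hat g(\hat\Omega y)=g(\Omega y)\qquad(y\in\mathbb R^d).$$

Choose $y_j$ with $\hat\Omega y_j\to\hat\varphi$ in the learned torus. Along a subsequence, $\Omega y_j$ converges to some $\varphi'$ in the true torus. Then

$$\hat U(z)=\lim_j\hat g\big(\hat\Omega(z+y_j)\big)=g(\Omega z+\varphi').$$

From now on we use this representation of $\hat U$, to which Lemmas 2 and 3 apply again. The two models now share $f$, $\Gamma$ and the family $u_a$. Their offsets form cosets $\Lambda$ and $\hat\Lambda$.

**Step 2: Identification of $U$.** By Lemma 2, every small true deficit is a learned deficit. Definition 2 therefore gives injectivity of $f$ on $\hat\Lambda$ near $0$, and a linear map $S$ with $S\Lambda\subseteq\hat\Lambda$ and $f\circ S=f$ near $0$.

For small $a_n$, the only learned offset with deficit $f(a_n)$ is thus $Sa_n$. Near the origin, $\mathcal P$ is consequently contained in the graph of $S$.

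Fix a true peak whose offset $a_n$ is small enough for this to apply and for $u_{a_n}$ to be rigid. Let $\hat c$ be the learned peak with offset $Sa_n$. Lemmas 3 and 4 give $u_{Sa_n}=u_{a_n}\circ O$ for an orthogonal $O$. By (2),

$$\hat U(\hat c+y)=U(c_n+Oy)\qquad(y\in\mathbb R^d).$$

After another isometry of the learned input, $\hat U=U$.

**Step 3: Identification of the input law.** Use the same representation for both functions. Their peaks coincide and have distinct deficits, so Lemma 2 gives $V_n=\hat V_n$ whenever $f(a_n)<\eta/2$. Comparing $v_n(0)$ with $\hat v_n(0)$ yields $p(c_n)=\hat p(c_n)$. These peaks are relatively dense, so (3) and Lemma 5 give $p=\hat p$.

**Step 4: One map for all output coordinates.** Undo the isometries used above. For each regular $\theta$ in our open set, we have found an isometry $h_\theta(z)=O_\theta z+b_\theta$ with

$$\theta^\top\hat\mu\circ h_\theta=\theta^\top\mu,\qquad h_\theta(Z)\overset d=\hat Z.$$

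Write $\mu(z)=\sum_\omega\beta_\omega e^{i\omega\cdot z}$, and similarly for $\hat\mu$. Both series converge absolutely, and uniqueness of their coefficients gives

$$|\theta^\top\hat\beta_{O_\theta\omega}|=|\theta^\top\beta_\omega|.$$

Fix one such $\theta_*$. Since $\theta_*^\top\mu$ has a nondegenerate peak, there is a basis $\omega_1,\dots,\omega_d$ with $\theta_*^\top\beta_{\omega_i}\ne0$. For regular $\theta$ near $\theta_*$, each $O_\theta\omega_i$ is then a learned frequency whose coefficient exceeds a fixed positive constant in norm. There are finitely many such frequencies, and hence finitely many possible $O_\theta$. Each determines $b_\theta=\mathbb E\hat Z-O_\theta\mathbb EZ$.

For each of the finitely many maps $h$ that occur, the set $\{\theta:\theta^\top(\hat\mu\circ h-\mu)\equiv0\}$ is a linear subspace. These subspaces cover a dense subset of a ball, so one of them is the whole space. For that $h$, we have $\hat\mu\circ h=\mu$ and $h(Z)\overset d=\hat Z$. Undoing the initial normalization of the covariances completes the proof. ∎
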